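# Manifold estimation from a time series with unknown volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series moves on an unknown $d$-dimensional manifold with reach bounded from below in $\mathbb R^D$ and is observed $T$ times in isotropic Gaussian noise of varying level. The guarantee of Puchkin, Timofeev and Spokoiny for this model is limited by the largest noise level. We assume only that $m$ observations, at unknown times, have noise level at most $\sigma\le1$. Under a one-step small ball condition on the hidden process, we find the minimax rate in Hausdorff distance for all $m$ and $\sigma$ and all fixed $d<D$, up to powers of $\log T$. For instance, let $m=T^\mu$ observations be exact, $0<\mu<1$. In codimension at least two, not knowing which ones they are leaves the exponent of the rate unchanged if and only if $\mu\ge d/D$. In codimension one it always costs a power of $T$. Our estimator adapts to $m$ and $\sigma$, but we do not give an efficient algorithm for it.

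## 1 Introduction

We study the recovery of a hidden manifold from a time series whose noise level changes over time. Such changes are typical of econometric data, where calm periods alternate with turbulent ones. Puchkin, Timofeev and Spokoiny [19] proposed to forecast a high-dimensional series by first fitting a manifold to it. Their model allows each observation to have its own noise level $\sigma_t$. Their Theorem 2 bounds the average squared distance from the hidden states to the least squares manifold. It requires $\sigma_{\max}=\max_t\sigma_t$ to be small, and the bound contains the term $\sigma_{\max}^4\log^2T$. Thus a single turbulent observation spoils the guarantee. We ask how far it can be improved by relying on the calm observations, when nobody tells us which they are.

Manifold estimation is well studied for a common noise level. Without noise, the minimax Hausdorff rate from $n$ points is $(\log n/n)^{2/d}$ [13, 15]. Nearly orthogonal noise of size $\sigma$ leads to the rate $(\sigma^2\log n/n)^{2/(d+4)}$ [18]. Small Gaussian noise permits accuracy of order $\sigma^2$ [12], while Gaussian noise of fixed level permits only logarithmic rates [13]. Uniformly distributed outliers were considered in [13], and the number of uniform points that a smooth surface can pass through was found in [2].

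Unknown and unequal noise levels have been studied mainly for finite-dimensional parameters, see [5]. Liang and Yuan [16] considered the subset-of-signals model, in which $m$ of the variances are bounded, and proved lower bounds for a univariate mean. Compton and Valiant [7] matched them up to logarithms. Multivariate means and linear regression were treated in [8] and [6]. We know of no such result for manifolds, and two effects make this case different. First, two exact observations of a mean coincide and reveal it, whereas exact observations of a manifold can be lost among the noisy ones. Second, tangential noise erases narrow features of a manifold, so noisy observations can hide the calm ones without revealing these features themselves.

Our main contribution is a pair of upper and lower bounds which agree up to logarithmic factors, for isotropic Gaussian noise and under a one-step small ball condition. The lower bound uses independent hidden states and deterministic noise levels. Except when the rate is close to the noiseless rate $T^{-2/d}$, it also holds for the loss used in [19]. It shows that as many as $T^{\min\{1/2,\,d/(2D-d)\}}$ exact observations may be of no help. The upper bound shows that polynomially more than this number give a polynomial rate, however large the other noise levels are.

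Section 2 describes the model and Section 3 the estimator. The results are stated in Section 4 and proved in Section 5. Proofs of auxiliary lemmas are deferred to the Appendix.

### Notations

We put $q=D-d$ and $\ell=\log T$. The closed Euclidean ball is $\mathcal B(x,r)$, the distance to a set is $d(x,A)$, and $d_H$ is the Hausdorff distance. We write $\phi_s$ for the law $\mathcal N(0,s^2\boldsymbol I_D)$ and for its density. Constants $c,C$ depend only on $d$, $D$ and the parameters in (A1) and (A2) below, and $T$ is assumed large in terms of these. The relations $f\lesssim g$ and $f\lessapprox g$ mean $f\le Cg$ and $f\le\ell^Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. All $o(\cdot)$ terms are uniform in $m$ and in the noise levels. A quantity is *negligible* if it is $O(e^{-c\ell^2})$.

## 2 Statistical model

The observations are
$$Y_t=X_t+\sigma_t\xi_t\in\mathbb R^D,\qquad 1\le t\le T,$$
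where the states $X_t\in\mathcal M^*$ and the levels $\sigma_t\ge0$ are hidden. Let $\mathcal F_t$ be generated by $(X_j,\sigma_j,\xi_j)_{j\le t}$.

The first two assumptions follow [19]. Let $\mathscr M_\varkappa^d$ be the class of compact connected $d$-dimensional $\mathcal C^2$ submanifolds of $\mathcal B(0,R)$ without boundary, with reach at least $\varkappa$ and volume at most $V$.

**(A1)** $\mathcal M^*\in\mathscr M_\varkappa^d$.

**(A2)** There are $k\in\mathbb N$ and $h_0,p_0,p_1>0$ such that, for $0\le t\le T-k$, $0<h<h_0$ and $x\in\mathcal M^*$,
$$p_0h^d\le\frac1k\sum_{j=1}^k\mathbb P\big(X_{t+j}\in\mathcal B(x,h)\mid\mathcal F_t\big)\le p_1h^d .$$

The one-step condition mentioned above is the case $k=1$. On the noise we assume the following.

**(A3)** $\xi_t$ is standard Gaussian and independent of the sigma-algebra generated by $\mathcal F_{t-1}$, $X_t$ and $\sigma_t$.

**(A4)** There are stopping times $\tau_1<\dots<\tau_m$ such that the blocks $\{\tau_i+1,\dots,\tau_i+k\}$ are disjoint subsets of $\{1,\dots,T\}$ on which $\sigma_t\le\sigma$. Here $0\le\sigma\le1$.

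Neither the blocks nor $m$ and $\sigma$ are known, and the remaining levels are unrestricted.

**Example 1 (deterministic levels).** Let $(X_t)$ be a Markov chain independent of the noise, and let the levels be deterministic. This is the setting of [19, Theorem 2] with Gaussian errors. For $k=1$, (A4) says that the $m$-th smallest level is at most $\sigma$.

**Example 2 (conditional heteroscedasticity).** Let $\sigma_t$ be a function of past observations and errors, as in GARCH-type models. For $k=1$, (A4) holds whenever at least $m$ levels are at most $\sigma$ almost surely.

## 3 Methodology

We look for a manifold, states and levels that explain a family of local Fourier coefficients of the data. Choose an origin in $\mathcal B(0,R)$ and orthonormal coordinates $z=(u,v)\in\mathbb R^d\times\mathbb R^q$. For $a\ge T^{-2}$ and $b=\ell a\le r\le1$, define the *test function*
$$\zeta(z)=\exp\Big(-\frac{\|u\|^2}{2r^2}-\frac{\|v\|^2}{2b^2}+\mathrm i\,\frac{v_1}a\Big).$$
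Observations with level above $b$ contribute almost nothing to the mean of $\sum_t\zeta(Y_t)$. The imaginary part of $\zeta$ detects on which side of a hyperplane the other states lie, in the spirit of the balance tests of [7]. The real part detects a concentration of calm states in a thin slab.

A *configuration* consists of a manifold $\mathcal M\in\mathscr M_\varkappa^d$, points $x_1,\dots,x_T\in\mathcal M$ and levels $s_1,\dots,s_T\ge0$. We associate with it the functional $\nu(f)=\sum_t(f*\phi_{s_t})(x_t)$. The configuration is *spread* if
$$\#\{t:x_t\in\mathcal B(x,r)\}\le\ell^2(1+Tr^d)\qquad\text{for all }x\in\mathbb R^D,\ r>0.$$
It is *$(m,\sigma)$-calm* if
$$\#\{t:x_t\in\mathcal B(x,r),\ s_t\le\sigma\}\ge mr^d/\ell\qquad\text{for all }x\in\mathcal M,\ (\ell^2/m)^{1/d}\le r\le1.$$
It *fits the data* if, for every test function $\zeta$ and $\widehat W=\sum_t|\zeta(Y_t)|^2$,
$$\Big|\sum_t\zeta(Y_t)-\nu(\zeta)\Big|\le\ell^2(1+\widehat W)^{1/2},\qquad \widehat W\le2\nu(|\zeta|^2)+\ell^2 .$$

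Consider all pairs $(m',\sigma')\in\{1,\dots,T\}\times[0,1]$ for which some spread, $(m',\sigma')$-calm configuration fits the data. Select one that minimises the rate $\psi(m',\sigma')$, defined in (1) below, up to a factor of 2. The estimate $\widehat{\mathcal M}$ is the manifold of a corresponding configuration, and it is arbitrary if there is none. Our analysis applies to every such selection.

## 4 Theoretical results

The rate has two parts. The first would be present even if the calm times were known:
$$\varepsilon_0=m^{-2/d}\vee(\sigma^2/m)^{2/(d+4)}\vee\sigma^2 .$$
To define the second, put $a_0=\sigma\vee m^{-2/d}$ and, for $\varepsilon>0$,
$$\eta(\varepsilon)=\min\{\varepsilon,\,T\varepsilon^{2+d/2}\}^{1/2},\qquad\Lambda(\varepsilon)=T\eta(\varepsilon)^{-q},$$
$$S(\varepsilon)=\begin{cases}m^2a_0^{-q-2}\varepsilon^{2+d/2},&\varepsilon\le a_0,\\ m^2\max\{a_0^{d/2-q},\varepsilon^{d/2-q}\},&\varepsilon\ge a_0.\end{cases}$$
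Informally, $T$ observations of level $\eta(\varepsilon)$ fail to resolve a bump of height $\varepsilon$ and width $\sqrt\varepsilon$. They form a background of intensity $\Lambda(\varepsilon)$ near the manifold. The calm observations can resolve the bump against a background of intensity up to $S(\varepsilon)$.

The function $\varepsilon^{-1/2}S(\varepsilon)/\Lambda(\varepsilon)$ is positive, continuous and nondecreasing. Hence the equation $S=\Lambda$ has a unique root $\varepsilon_1$. We set
$$\psi(m,\sigma)=1\wedge(\varepsilon_0\vee\varepsilon_1).\tag{1}$$

**Theorem 1.** *Assume (A1)–(A4). For $T$ large enough, with probability at least $1-1/T$,*
$$d_H(\widehat{\mathcal M},\mathcal M^*)\le\psi(m,\sigma)\log^CT .$$

On the same event, $T^{-1}\sum_td^2(X_t,\widehat{\mathcal M})\lessapprox\psi(m,\sigma)^2$. The next result shows that the rate cannot be improved, and it also takes a bound on $\sigma_{\max}$ into account. Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}\subset\mathbb R^D$.

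**Theorem 2.** *Let $\varkappa<1<R$ and $V>\mathrm{Vol}(\mathbb S)$. Let $T$ be large enough, $1\le m\le T$ and $0\le\sigma\le\bar\sigma\le1$, and put $\psi_*=\psi(m,\sigma)\wedge\psi(T,\bar\sigma)$. Consider the models with i.i.d. states and deterministic levels $\sigma_t\le\bar\sigma$ that satisfy (A1)–(A4) with $k=h_0=1$ and suitable $p_0,p_1$ depending only on $d$.*

*(a) For every estimator $\widetilde{\mathcal M}$, one of these models gives*
$$\mathbb P\big(d_H(\widetilde{\mathcal M},\mathcal M^*)\ge\psi_*\log^{-C}T\big)\ge1/2 .$$

*(b) If $\psi_*\ge T^{-2/d}\log^CT$, then, for every estimator with values in $\mathscr M_\varkappa^d$, one of these models gives*
$$\mathbb P\Big(\frac1T\sum_{t=1}^Td^2(X_t,\widetilde{\mathcal M})\ge\psi_*^2\log^{-C}T\Big)\ge1/2 .$$

Theorem 1 applies to these models with both $(m,\sigma)$ and $(T,\bar\sigma)$, so $\psi_*$ is their minimax rate up to logarithms. Taking $\bar\sigma=1$ shows that $\psi(m,\sigma)$ is the minimax rate for $k=1$ when the other levels are unrestricted. We do not claim a matching lower bound for $k>1$.

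Let us make the rate explicit. For $\varepsilon_0\le\varepsilon\le1$ and $a=\varepsilon\vee\sigma$, the definitions give
$$m\varepsilon^{2+d/2}\ge a^2,\qquad\eta(\varepsilon)\ge a,\qquad S(\varepsilon)\ge ma^{-q}\ge\frac mT\Lambda(\varepsilon).\tag{2}$$
In particular, $\psi=\varepsilon_0$ when $m=T$. If $q\ge2$, then also $T(T\varepsilon^{2+d/2})^{-q/2}\le ma^{-q}\le S(\varepsilon)$, so the second branch of $\eta$ plays no role. Since $S$ is a minimum of two powers of $\varepsilon$ and $\Lambda$ is a maximum of two, we obtain $\psi=1\wedge\max\{\varepsilon_0,E_1,E_2\}$ for $q\ge2$, where
$$E_1=\Big(\frac{Ta_0^{q+2}}{m^2}\Big)^{\frac2{D+4}},\qquad E_2=\begin{cases}(Ta_0^{q-d/2}/m^2)^{2/q},&d\le2q,\\(T/m^2)^{2/(d-q)},&d>2q.\end{cases}$$
For $q=1$, the maximum includes two more terms:
$$E_3=\Big(\frac{Ta_0^6}{m^4}\Big)^{\frac2{3d+12}},\qquad E_4=\begin{cases}(Ta_0^{2-d}/m^4)^{2/(d+4)},&d\le2,\\(T/m^4)^{2/(3d)},&d>2.\end{cases}$$
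Formally putting $d=0$ and $a_0=\sigma$ in $E_3$ and $E_4$ gives the two rates known for a univariate mean [16, 7]. The terms $E_1$ and $E_2$ come from tangential blurring, which has no counterpart there.

When $\sigma=0$, only the range $\varepsilon\ge a_0$ matters, and the formula simplifies.

**Corollary 1.** *For exact calm observations,*
$$\psi(m,0)=1\wedge\Big[m^{-2/d}\max\Big\{1,\ \Big(\frac T{m^{D/d}}\Big)^{\frac2{\max(q,\,d-q)}},\ \mathbb 1(q=1)\Big(\frac Tm\Big)^{\frac2{\max(5,\,3d)}}\Big\}\Big].$$
*Let $m=\lfloor T^\mu\rfloor$ with $0<\mu\le1$, and let $\mu_0=\min\{1/2,\,d/(2D-d)\}$.*

1. *If $\mu\le\mu_0$, then $\psi(m,0)=1$. If $\mu>\mu_0$, it decays as a power of $T$.*
2. *For $q\ge2$, we have $\psi(m,0)\asymp m^{-2/d}$ if and only if $\mu\ge d/D$. For $q=1$, this holds only for $\mu=1$.*

Since $\psi(T,\bar\sigma)\ge\bar\sigma^2$, Theorem 2(b) has the following consequence for $\sigma_{\max}^2\ge T^{-2/d}\log^CT$. No estimator with values in $\mathscr M_\varkappa^d$ improves the term $\sigma_{\max}^4$ of [19, Theorem 2] by more than logarithms, even if $T^{\mu_0}$ observations carry no noise.

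## 5 Proofs

We use the standard facts (G1)–(G5) and the convolution formulas (16)–(18) from Appendix A.

### 5.1 Proof of Theorem 1

**Lemma 1.** *With probability at least $1-1/T$, the true configuration $(\mathcal M^*,(X_t),(\sigma_t))$ is spread, is $(m,\sigma)$-calm, and fits the data.*

The proof is in Appendix B. On this event, the selected pair has rate at most $2\psi(m,\sigma)$. The distance $\varepsilon=d_H(\widehat{\mathcal M},\mathcal M^*)$ is attained at a point $x_0$ of one of the two manifolds. Call that manifold $\mathcal M$ and mark the other configuration with primes, so that $d(x_0,\mathcal M')=\varepsilon$. From now on, $(m,\sigma)$ denotes the pair belonging to $\mathcal M$. It suffices to show that $\varepsilon\lessapprox\psi(m,\sigma)$ for this pair.

Both configurations fit the data, so every test function satisfies
$$|\nu(\zeta)-\nu'(\zeta)|\le\ell^4\big(1+\nu'(|\zeta|^2)\big)^{1/2}.\tag{3}$$
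We may assume that $\varepsilon\ge\ell^A\varepsilon_0$ for a large constant $A$. The exponents hidden in $\lessapprox$ below do not depend on $A$. As $\varepsilon\le2R$, it remains to prove $\varepsilon\lessapprox\varepsilon_1$. By monotonicity of $\varepsilon^{-1/2}S/\Lambda$, this follows from either $S(\varepsilon)\lessapprox\Lambda(\varepsilon)$ or $S(1)\lessapprox\Lambda(1)$.

**Step 1: thin slabs.** Let $y\in\mathcal M$ and $a_0\le\alpha\le\ell^{-30}$. Such $\alpha$ exist, because $a_0\le\sqrt{\varepsilon_0}\lesssim\ell^{-A/2}$. Let $\zeta_y$ be a test function with origin $y$, with $u$ along the tangent space $\mathcal T_y\mathcal M$, and with
$$r=\ell^6\sqrt\alpha,\qquad a=\ell^{15}\alpha,\qquad b=\ell^{16}\alpha .$$
By (G1), the points of $\mathcal M\cap\mathcal B(y,\ell r)$ have $\|v\|\le a$. By (16), they contribute nonnegatively to $\operatorname{Re}\nu(\zeta_y)$, and the other points contribute negligibly. Each $x_t\in\mathcal B(y,r)$ with $s_t\le\sigma$ contributes at least a constant. Hence $\operatorname{Re}\nu(\zeta_y)\gtrsim mr^d/\ell\ge\ell^5m\alpha^{d/2}$. Together with (3), this gives
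$$\nu'(|\zeta_y|^2)\ge m^2\alpha^d\ge1\qquad\text{whenever }\nu'(\zeta_y)\text{ is negligible.}\tag{4}$$

Suppose that $\varepsilon>\ell^{-8}$, and take $y=x_0$. All points of $\mathcal M'$ are at distance at least $\ell^{-8}\ge\ell r$ from $y$, so (4) applies. By (18), a term of $\nu'(|\zeta_y|^2)$ is negligible if $s_t'\le\ell^{-9}$, and it is $\lessapprox r^db^q$ otherwise. Thus $m^2\alpha^{d/2-q}\lessapprox T$. Taking $\alpha=a_0$ and $\alpha=\ell^{-30}$ gives $S(1)\lessapprox T=\Lambda(1)$, as required. Henceforth $\varepsilon\le\ell^{-8}$, and we write $\Lambda=\Lambda(\varepsilon)$.

**Step 2: a separating hyperplane.** Put $h=\sqrt\varepsilon/\ell^2$. Then $\varepsilon\vee\sigma\le h/\ell$ and $mh^d\ge\ell^2$. Let $x_0'$ be the projection of $x_0$ onto $\mathcal M'$. The vector $x_0'-x_0$ is normal to $\mathcal M'$ at $x_0'$. By (G4), it is also normal to $\mathcal M$ at $x_0$, because $x_0$ maximises $d(\cdot,\mathcal M')$ on $\mathcal M$.

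Place the origin at $z_0=(x_0+x_0')/2$, with $u$ along $\mathcal T_{x_0}\mathcal M$ and $v_1$ along $x_0'-x_0$. By (G1), and since every point of $\mathcal M'$ is within $\varepsilon$ of $\mathcal M$, in the ball $\mathcal B(z_0,\ell h)$ we have
$$v_1=-\tfrac\varepsilon2+o(\varepsilon)\ \text{on }\mathcal M,\qquad v_1=\tfrac\varepsilon2+o(\varepsilon)\ \text{on }\mathcal M',\qquad\|v\|\le2\varepsilon\ \text{on both}.\tag{5}$$

Introduce the weights $\omega_t=\exp(-\|x_t'-z_0\|^2/(2h^2))$ and, for $\varepsilon\le a\le h/\ell$, the sums
$$n(a)=\sum_{t:\,s_t'\le a}\omega_t,\qquad N(a)=\sum_{t:\,s_t'\le h/\ell}\omega_t\,(a\vee s_t')^{-q}.$$
The primed configuration is spread and $Th^d\ge1$. Summation over dyadic shells therefore gives
$$\sum_t(h\vee\|x_t'-z_0\|)^{-D}\lessapprox Th^{-q}\lessapprox\Lambda,\qquad n(a)\lessapprox T\varepsilon^{d/2}.\tag{6}$$
Consider any test function with $r\le h$ and origin in $\mathcal B(z_0,2h)$. By (18), a term of $\nu'(|\zeta|^2)$ with $s_t'>h/\ell$ is $\lessapprox r^db^q(h\vee\|x_t'-z_0\|)^{-D}$. Hence
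$$\sum_{t:\,s_t'>h/\ell}(|\zeta|^2*\phi_{s_t'})(x_t')\lessapprox r^db^q\Lambda.\tag{7}$$

Now take the test function with the coordinates of (5), with $r=h$ and $a\in[\varepsilon,h/\ell]$. By (5) and (16), apart from negligible terms, all terms of $\operatorname{Im}\nu(\zeta)$ are negative and all terms of $\operatorname{Im}\nu'(\zeta)$ are positive. A point $x\in\mathcal B(z_0,\ell h)$ with level at most $a$ contributes at least $c(\varepsilon/a)\exp(-\|x-z_0\|^2/(2h^2))$ in absolute value. By (17), the terms of $\nu'(|\zeta|^2)$ with $s_t'\le h/\ell$ sum to at most $b^qN(a)$. So (3), (7) and the calmness of the unprimed configuration yield
$$\frac{\varepsilon^2}{a^2}\Big(n(a)+m\varepsilon^{d/2}\mathbb 1(a\ge\sigma)\Big)^2\lessapprox1+a^q\big(N(a)+\varepsilon^{d/2}\Lambda\big).\tag{8}$$

**Step 3: a bound on the background.** We claim that
$$N(a)\lessapprox\varepsilon^{d/2}\Lambda+a^{2-q}\varepsilon^{-2},\qquad\varepsilon\le a\le h/\ell.\tag{9}$$
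The reason is that a denser background would itself separate the two manifolds.

We may suppose that $N(a)\ge\varepsilon^{d/2}\Lambda$. Splitting the levels into $O(\ell)$ dyadic ranges, we find $s\in[a,h/\ell]$ with $N(a)\lesssim\ell\,n(s)s^{-q}$. Apply (8) with $s$ in place of $a$, and use $N(s)\le N(a)$. This gives $(\varepsilon/s)^2n(s)^2\lessapprox1+n(s)$, and so $n(s)\lessapprox s^2/\varepsilon^2$. Together with (6),
$$N(a)\lessapprox s^{-q}\min\{s^2\varepsilon^{-2},\,T\varepsilon^{d/2}\}.$$
For $q\ge2$, the right side is at most $a^{2-q}\varepsilon^{-2}$. For $q=1$, bounding the minimum by the geometric mean gives $(T\varepsilon^{d/2})^{1/2}/\varepsilon\le\varepsilon^{d/2}\Lambda$. This proves (9).

Take $a=\varepsilon\vee\sigma$ in (8) and (9):
$$m^2\varepsilon^{2+d}a^{-2}\lessapprox a^2\varepsilon^{-2}+a^q\varepsilon^{d/2}\Lambda .$$
Since $\varepsilon\ge\ell^A\varepsilon_0$, the left side is at least $\ell^Aa^2\varepsilon^{-2}$. For large $A$, the second term on the right must therefore dominate the first. Consequently,
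$$m^2\varepsilon^{2+d/2}(\varepsilon\vee\sigma)^{-q-2}\lessapprox\Lambda,\qquad N(\varepsilon\vee\sigma)\lessapprox\varepsilon^{d/2}\Lambda.\tag{10}$$
If $\varepsilon\le\ell^{30}a_0$, the first inequality gives $S(\varepsilon)\lessapprox\Lambda$, and we are done.

**Step 4: a slab with little background.** Let $\varepsilon>\ell^{30}a_0$. Then (10) gives $m^2\varepsilon^{d/2-q}\lessapprox\Lambda$, and it remains to show that $m^2a_0^{d/2-q}\lessapprox\Lambda$.

Use the test functions of Step 1 with $\alpha=a_0$, so that $r\le h/\ell$ and $b\le\varepsilon/\ell^{14}$. Let $y_1,\dots,y_K$ be a maximal $r$-separated subset of $\mathcal M\cap\mathcal B(x_0,h)$. By (G3), $K\gtrsim(h/r)^d$.

In the coordinates of $\zeta_{y_j}$, every point of $\mathcal M'$ has $\|u\|\ge h$ or $\|v\|\ge\varepsilon/4$. Otherwise, by (G2), it would be within $\varepsilon/2$ of a point of $\mathcal M\cap\mathcal B(z_0,3h)$, contrary to (5). Thus $\nu'(\zeta_{y_j})$ is negligible, and (4) holds for every $j$.

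We split the terms of $K^{-1}\sum_j\nu'(|\zeta_{y_j}|^2)$ according to their level.

- The terms with $s_t'\le\varepsilon/\ell$ are negligible, by (17) and the preceding paragraph.
- The terms with $s_t'>h/\ell$ contribute $\lessapprox r^db^q\Lambda$, by (7).
- For any other $t$, (18) and (G3) give $\sum_j(|\zeta_{y_j}|^2*\phi_{s_t'})(x_t')\lesssim(b/s_t')^q$. This sum is negligible unless $\|x_t'-z_0\|\le3h$, in which case $\omega_t\gtrsim1$. By (10), these terms contribute $\lessapprox K^{-1}b^qN(\varepsilon)\lessapprox r^db^q\Lambda$, up to a negligible error.

Comparing with (4), we obtain $m^2a_0^d\lessapprox a_0^{d/2+q}\Lambda$. This completes the proof. ∎

### 5.2 Proof of Theorem 2

We draw the manifold at random. It carries bumps that encode a binary string, together with a perturbation at all finer scales that makes the calm observations hard to recognise.

For a large constant $A$ and a small constant $c_0$, put
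$$\varepsilon=\psi_*\ell^{-A},\qquad\rho=\sqrt\varepsilon\,\ell^{-D-2},\qquad\beta=c_0\rho^2 .$$
Note that $T^{-2}\le\rho=o(1)$. Choose $5\rho$-separated points $z_1,\dots,z_J\in\mathbb S$ with $J\asymp\rho^{-d}$. Then
$$\varepsilon^{-d/2}\ell^{D+1}=o(J).\tag{11}$$
Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $\mathcal B(0,1)$ and to 0 outside $\mathcal B(0,2)$. Let $\mathcal Z_i$ be a maximal $2^{-i}$-separated subset of $\mathbb S$. Let $\theta$ be uniform on $\{0,1\}^J$, and let the $U_{i,z}$ be uniform on $[-1,1]^q$, all independent. Define $f,g:\mathbb S\to\mathbb R^q$ by
$$f(x)=\beta\sum_{j=1}^J\theta_j\,\chi\Big(\frac{x-z_j}\rho\Big)e_1+g(x),\qquad g(x)=\sum_{i:\,2^{-i}\le\rho}\frac{4^{-i}}{i^2}\sum_{z\in\mathcal Z_i}U_{i,z}\,\chi\big(2^i(x-z)\big).$$
At each scale the supports have bounded overlap. Hence the series converges in $\mathcal C^2$, with $\|g\|_{\mathcal C^2}=o(1)$ and $\|g\|_\infty=o(\beta)$. It follows that $\|f\|_{\mathcal C^2}\lesssim c_0$ and $\|f\|_\infty\le\varepsilon$.

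Put
$$F_f(x)=\big((1+f_1(x))x,\ f_2(x),\dots,f_q(x)\big),\qquad\mathcal M^*=F_f(\mathbb S),\qquad X_t=F_f(x_t),$$
where the base points $x_t$ are i.i.d. uniform on $\mathbb S$. For small $c_0$, (A1) holds by (G5). Assumption (A2) holds with $k=h_0=1$, because $F_f$ distorts distances by a factor of at most 2.

For an estimator $\widetilde\theta$ of $\theta$, let $\mathcal E$ be the event that $\widetilde\theta$ has at most $J/4$ wrong coordinates.

**Lemma 2.** *In part (a), $\widetilde{\mathcal M}$ determines an estimator $\widetilde\theta$ such that $d_H(\widetilde{\mathcal M},\mathcal M^*)\ge\beta/4$ outside $\mathcal E$. In part (b), it determines one such that $T^{-1}\sum_td^2(X_t,\widetilde{\mathcal M})\gtrsim\beta^2$ outside the union of $\mathcal E$ and an event of probability $o(1)$.*

It now suffices to choose levels $\sigma_t\le\bar\sigma$, possibly at random and independently of everything else, such that (A4) holds with probability at least $0.9$ and $\mathbb P(\mathcal E)=o(1)$. Some admissible realisation of $f$ and of the levels then has the required property.

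We declare some observations *loud* and give them a common level $s\in[\eta(\varepsilon),4\eta(\varepsilon)]$. Their density is $p_f(z)=\int_{\mathbb S}\phi_s(z-F_f(x))\,dx$, where $dx$ is the uniform probability measure. For a fixed function $\bar f$ with $\|\bar f\|_\infty\le\varepsilon$, let $\overline{\mathbb P}$ denote the experiment in which the loud observations are drawn from $\bar p=p_{\bar f}$ instead.

**Lemma 3.** *If $\overline{\mathbb P}(\mathcal E)\le e^{-cJ}$ for every such $\bar f$, then $\mathbb P(\mathcal E)=o(1)$.*

The hypothesis of Lemma 3 follows from a moment bound. Let $\mathbb P_0$ be a law of the data that does not depend on $\theta$. Let $L_\theta$ be the density, with respect to $\mathbb P_0$, of the law of the data given $\theta$ under $\overline{\mathbb P}$. Suppose that, for some $\gamma\in[1/(4q),1]$,
$$\max_\theta\mathbb E_0L_\theta^{1+\gamma}\le e^{o(J)}.\tag{12}$$
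When the data are independent of $\theta$, Hoeffding's inequality bounds the probability of $\mathcal E$ by $e^{-J/8}$. Hölder's inequality and (12) then give $\overline{\mathbb P}(\mathcal E)\le e^{-cJ}$.

We first check that the loud level is allowed. If $\psi(T,\bar\sigma)=T^{-2/d}$, replace $(m,\sigma)$ by $(T,0)$. This shrinks the class of models, preserves $\psi_*$, and leads to Case 1 below with no loud observations. Otherwise $\eta(\psi(T,\bar\sigma))\le\bar\sigma$, and hence $4\eta(\varepsilon)\le\bar\sigma$. In Cases 1–3 we take $s=\eta(\varepsilon)$.

**Case 1: $\varepsilon\le m^{-2/d}$.** The first $m$ observations are exact and the others are loud. Given $g$ and the base points, the data under $\overline{\mathbb P}$ depend on at most $m=o(J)$ coordinates of $\theta$. Hoeffding's inequality for the other coordinates gives $\overline{\mathbb P}(\mathcal E)\le e^{-cJ}$.

**Case 2: $\varepsilon\le\sigma^2$.** All observations are loud. Then (A4) holds because $s\le\sigma$, and (12) holds with $L_\theta=1$.

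**Case 3: $m\varepsilon^{2+d/2}\le\sigma^2$.** The first $m$ observations have level $\sigma$ and the others are loud. Let $\mathbb P_0$ correspond to $\theta=0$. Given $g$ and the base points, we have a Gaussian shift, so $\mathbb E_0L_\theta^2\le\exp(m\beta^2/\sigma^2)\le\exp(\varepsilon^{-d/2})$. Thus (12) follows from (11).

**Case 4: $\varepsilon>\varepsilon_0$.** Here $\varepsilon\le\ell^{-A}\varepsilon_1$, and therefore
$$S(\varepsilon)/\Lambda(\varepsilon)\le\ell^{-A/2}.\tag{13}$$
Take $s=4\eta(\varepsilon)$. By (2), $s\ge4(\varepsilon\vee\sigma)$ and $m=o(T)$. Independently for each $t$, give the observation level $\sigma$ with probability $\pi=20m/T$, and make it loud otherwise. By Chebyshev's inequality, (A4) holds with probability at least $0.9$. The next lemma is the main step of the lower bound.

**Lemma 4.** *In Case 4, (12) holds uniformly in $\bar f$, provided that $A$ is large enough.*

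The four cases are exhaustive and $\beta\gtrapprox\psi_*$, so the theorem follows. Lemmas 2–4 are proved in Appendix C. ∎

## A Technical tools

**Geometry.** Let $\mathcal M\in\mathscr M_\varkappa^d$ and $x,y\in\mathcal M$.

- **(G1)** $d(y-x,\mathcal T_x\mathcal M)\le\|y-x\|^2/(2\varkappa)$, see [10, Theorem 4.18].
- **(G2)** $d(x+u,\mathcal M)\le\|u\|^2/(2\varkappa)$ for $u\in\mathcal T_x\mathcal M$. Indeed, geodesics have curvature at most $1/\varkappa$, see [17, Proposition 6.1].
- **(G3)** $\mathrm{Vol}(\mathcal M\cap\mathcal B(x,r))\asymp r^d$ for $r\le c\varkappa$, see [17, 1]. Hence, for such $r$, a ball of radius $r'\ge r$ contains $\lesssim(r'/r)^d$ points of an $r$-separated subset of $\mathcal M$.
- **(G4)** If $0<d(z,\mathcal M)<\varkappa$, then $d(\cdot,\mathcal M)$ is differentiable at $z$. Its gradient is the unit vector pointing from the projection of $z$ to $z$, see [10, Theorem 4.8].
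- **(G5)** If $\varkappa<1$, a diffeomorphism of $\mathbb R^D$ that is sufficiently $\mathcal C^2$-close to the identity maps $\mathbb S$ to a manifold of reach at least $\varkappa$, see [10, Theorem 4.19]. The map $F_f$ extends to such a diffeomorphism by a cutoff in a tubular neighbourhood of $\mathbb S$.

**Convolutions.** Completing the square gives, for a test function $\zeta$ and $z=(u,v)$,
$$(\zeta*\phi_s)(z)=\frac{\exp\Big(-\frac{\|u\|^2}{2(r^2+s^2)}-\frac{\|v\|^2}{2(b^2+s^2)}-\frac{\ell^2s^2}{2(b^2+s^2)}+\mathrm i\,\frac{b^2}{b^2+s^2}\,\frac{v_1}a\Big)}{(1+s^2/r^2)^{d/2}(1+s^2/b^2)^{q/2}}.\tag{16}$$
The modulus is at most $e^{-\ell^2/4}$ if $s\ge b$, or $\|z\|\ge\ell r$, or $\|v\|\ge\ell b$. Similarly,
$$(|\zeta|^2*\phi_s)(z)=\frac{\exp\big(-\frac{\|u\|^2}{r^2+2s^2}-\frac{\|v\|^2}{b^2+2s^2}\big)}{(1+2s^2/r^2)^{d/2}(1+2s^2/b^2)^{q/2}},\tag{17}$$
and therefore
$$(|\zeta|^2*\phi_s)(z)\le\Big(\frac r{r\vee s}\Big)^d\Big(\frac b{b\vee s}\Big)^q\exp\Big(-\frac{\|z\|^2}{3(r\vee s)^2}\Big).\tag{18}$$

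**Martingales.** Let $(Z_t)$ be a finite adapted sequence, and let $\mathbb E_t$ denote expectation given the preceding sigma-algebra. Each of the following bounds fails with probability at most $2e^{-x}$ (compare [11]).

- **(M1)** If $0\le Z_t\le1$, then $\frac12\sum\mathbb E_tZ_t-x\le\sum Z_t\le2\sum\mathbb E_tZ_t+x$.
- **(M2)** If $-1\le Z_t\le1$ and $0<\lambda\le1/2$, then $|\sum(Z_t-\mathbb E_tZ_t)|\le\lambda\sum\mathbb E_tZ_t^2+x/\lambda$.

They follow from Markov's inequality and the respective bounds
$$\mathbb E_te^{\pm Z_t}\le\exp\big((e^{\pm1}-1)\mathbb E_tZ_t\big),\qquad\mathbb E_te^{\pm\lambda(Z_t-\mathbb E_tZ_t)}\le\exp(\lambda^2\mathbb E_tZ_t^2).$$

## B Proofs related to Theorem 1

### B.1 Proof of Lemma 1

We apply (M1) and (M2) with $x=C\ell$, which allows union bounds over $T^{O(1)}$ events.

Consider the balls with centres in a minimal $T^{-2}$-net of $\mathcal M^*$ and dyadic radii $r\in[T^{-2},h_0)$. By (A2), each state, except possibly the last $k$, falls in such a ball with conditional probability at most $kp_1r^d$. So, by (M1), the ball contains $\lesssim Tr^d+\ell$ states. Any ball of radius $r\le ch_0$ that meets $\mathcal M^*$ lies in a net ball of radius $\lesssim r\vee T^{-2}$. For larger radii, the trivial bound $T$ suffices. Hence the true configuration is spread.

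Assumption (A2) also holds at the stopping times $\tau_i$. Given $\mathcal F_{\tau_i}$, the $i$-th block visits a net ball with probability at least $p_0r^d$. By (M1), at least $p_0mr^d/2-C\ell$ blocks do so. Every ball in the definition of calmness has $mr^d\ge\ell^2$ and contains a net ball of comparable radius. Hence the configuration is $(m,\sigma)$-calm.

A test function is Lipschitz in its parameters, in the supremum norm, with constant $T^{O(1)}$. The test functions therefore have a $T^{-2}$-net of size $T^{O(1)}$. Use the filtration generated by $\mathcal F_{t-1}$, $X_t$ and $\sigma_t$. By (A3), the conditional means of $\zeta(Y_t)$ and $|\zeta(Y_t)|^2$ sum to $\nu(\zeta)$ and $W=\nu(|\zeta|^2)$.

On the net, (M1) gives $W/2-C\ell\le\widehat W\le2W+C\ell$. Apply (M2) to the real and imaginary parts of $\zeta(Y_t)$ for all dyadic $\lambda\in[1/T,1/2]$, and choose $\lambda\asymp(1+W)^{-1/2}$. We obtain
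$$\Big|\sum_t\zeta(Y_t)-\nu(\zeta)\Big|\lesssim\ell(1+W)^{1/2}\lesssim\ell^{3/2}(1+\widehat W)^{1/2}.$$
Passing from the net to all test functions changes each sum by $O(1/T)$. Thus the configuration fits the data. ∎

## C Proofs related to Theorem 2

### C.1 Proof of Lemma 2

For $\|x-z_j\|\le\rho$, we have $F_f(x)=(1+\beta\theta_j)x+o(\beta)$. Hence $d(z_j,\mathcal M^*)=\beta\theta_j+o(\beta)$. In part (a), take $\widetilde\theta_j=\mathbb 1(d(z_j,\widetilde{\mathcal M})>\beta/2)$. This recovers $\theta$ whenever $d_H(\widetilde{\mathcal M},\mathcal M^*)<\beta/4$.

In part (b), fix $j$ and put $r=c_1\rho$, with $c_1$ small in terms of $c_0$ and $\varkappa$. For $x\in\mathbb S\cap\mathcal B(z_j,r)$, let $u$ be the projection of $x-z_j$ onto $\mathcal T_{z_j}\mathbb S$. Then $F_f(x)$ is within $\beta/100$ of $(1+\beta\theta_j)z_j+u$. By (G1), the set $\widetilde{\mathcal M}\cap\mathcal B(z_j,2r)$ lies within $\beta/100$ of an affine $d$-plane $P$. In the tangent disc $\{\|u\|\le r/2\}$, consider the convex sets
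$$H_i=\big\{u:\ d\big((1+i\beta)z_j+u,\,P\big)\le\beta/10\big\},\qquad i=0,1.$$

We claim that one of them misses a ball of radius $r/8$ contained in the disc. If they are disjoint, a separating hyperplane shows that one of them misses an open half-disc. If they intersect, take a unit vector $w\in\mathbb R^{d+1}$ normal to $P$, which exists by counting dimensions. A common point of $H_0$ and $H_1$ gives $|\langle w,z_j\rangle|\le1/5$. The tangential part of $w$ then has norm at least $1/2$, so $H_0$ lies in a slab of width $\beta=o(r)$. The claim follows.

Choose $i$ such that $H_i$ misses such a ball, and put $\widetilde\theta_j=1-i$. If $\widetilde\theta_j\ne\theta_j$, then $d(F_f(x),\widetilde{\mathcal M})\ge\beta/20$ on a spherical cap of radius $r/8$ near $z_j$. The assumption on $\psi_*$ ensures that $T\rho^d\ge\ell^2$. By (M1) and a net argument, with probability $1-o(1)$ every cap of this radius contains $\gtrsim T\rho^d$ base points. Summing over more than $J/4$ wrong coordinates completes the proof. ∎

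### C.2 Proof of Lemma 3

Suppose first that $\eta(\varepsilon)^2=T\varepsilon^{2+d/2}$, and take $\bar f=0$. By convexity, $\mathrm{KL}(p_f\|\bar p)\le\varepsilon^2/(2s^2)$. Therefore $\mathrm{KL}(\mathbb P\|\overline{\mathbb P})\le\varepsilon^{-d/2}=o(J)$ for the joint laws of $\theta$ and the data. The data processing inequality gives
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\overline{\mathbb P})+\log2}{\log(1/\overline{\mathbb P}(\mathcal E))}=o(1).$$

Now let $\eta(\varepsilon)=\sqrt\varepsilon$. We combine the small entropy of Gaussian mixtures [14] with a covering argument in the manner of [20]. Partition $\mathbb S$ into $\lesssim s^{-d}$ cells of diameter at most $s$, and fix a point $y$ in each cell. On that cell, the vector $w=(F_f(x)-y)/s$ has norm at most 2.

Use the Hermite expansion $\phi_1(z-w)=\phi_1(z)\sum_\alpha\mathrm{He}_\alpha(z)w^\alpha/\alpha!$, in which $\|\mathrm{He}_\alpha\phi_1\|_{L^1}\le\sqrt{\alpha!}$. For large $T$,
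$$\sum_\alpha(\alpha!)^{-1/2}\lesssim1,\qquad\sum_{|\alpha|>\ell}2^{|\alpha|}(\alpha!)^{-1/2}\le T^{-3}.$$
Thus $p_f$ is determined to within $T^{-2}$ in $L^1$ by the cell averages of $w^\alpha$, $|\alpha|\le\ell$, rounded to precision $T^{-3}$. Each rounded average takes at most $3T^4$ values. So the densities $p_f$ have a $T^{-2}$-net, consisting of densities of the same form, whose size is at most $\exp(Cs^{-d}\ell^{D+1})$. By (11), this is $e^{o(J)}$.

Replacing $p_f$ by its representative in the net changes the experiment by at most $1/T$ in total variation. A union bound over the representatives gives $\mathbb P(\mathcal E)\le1/T+e^{o(J)-cJ}=o(1)$. ∎

### C.3 Proof of Lemma 4

Write $S=S(\varepsilon)$ and $\Lambda=\Lambda(\varepsilon)$, so that $\pi s^q\asymp m/\Lambda$. Let $X$ be within $s$ of $\mathbb S$. A set of base points of measure $\gtrsim s^d$ is mapped by $F_{\bar f}$ into $\mathcal B(X,3s)$. Hence $\bar p(z)\gtrsim s^{-q}\exp(-\|z-X\|^2/s^2)$ for all $z$. For $0<\lambda\le s/2$, it follows that
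$$K_\lambda(X,X'):=\int\frac{\phi_\lambda(z-X)\phi_\lambda(z-X')}{\bar p(z)}\,dz\lesssim s^q\phi_{\sqrt3\lambda}(X-X').\tag{14}$$

**The range $\varepsilon<\sigma$.** Here $a_0=\sigma$. Let $k_f$ be the density of an observation of level $\sigma$. Given $f$, the data are i.i.d. with density $\pi k_f+(1-\pi)\bar p$. Let $\mathbb P_0$ be this law for $f=0$. Since $\|f\|_\infty\le\varepsilon<\sigma$, the mean value theorem gives
$$|k_f(z)-k_0(z)|\lesssim\frac\varepsilon\sigma\int_{\mathbb S}\phi_{2\sigma}(z-x)\,dx .$$
By (14), the $\chi^2$-divergence for one observation is $\lesssim\pi^2s^q\varepsilon^2\sigma^{-q-2}$. Taking products and then averaging over $g$, we get $\mathbb E_0L_\theta^2\le\exp(C\varepsilon^{-d/2}S/\Lambda)=e^{o(J)}$.

**The range $\varepsilon\ge\sigma$.** Now $\varepsilon\ge a_0$. Close pairs of calm states can make the second moment too large. We therefore use conditioning and fractional moments, as in the study of directed polymers [4, 9].

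Assume for the moment that $\sigma>0$. Fix $\theta$ and take $\mathbb P_0=\bar p^{\otimes T}$. Let $Q$ be the set of calm times, and let primes denote an independent copy of $(Q,g,x_1,\dots,x_T)$. Then
$$L_\theta=\mathbb E'\prod_{t\in Q'}\frac{\phi_\sigma(Y_t-X_t')}{\bar p(Y_t)}.$$
Given $(Q,g,x)$, the observations are independent under $\overline{\mathbb P}$, and a factor with $t\notin Q$ has mean one. Therefore
$$\overline{\mathbb E}[L_\theta\mid Q,g,x]\le\sum_{B\subset Q}\pi^{|B|}\,\mathbb E'\prod_{t\in B}K_\sigma(X_t,X_t').$$
Since $f'$ is 1-Lipschitz, $\|X_t-X_t'\|\gtrsim\|x_t-x_t'\|+\|f(x_t)-f'(x_t)\|$. So, by (14), the average of $K_\sigma(X_t,X_t')$ over $x_t'$ is at most
$$Cs^q\sigma^{-q}\exp\big(-c\|f(x_t)-f'(x_t)\|^2/\sigma^2\big).\tag{15}$$

To average over $g'$, we use a form of local nondeterminism [3]. For $t\in B$ and $0<\delta\le\rho$, put
$$\delta_t=\rho\wedge\min_{j\in B,\,j<t}\|x_t-x_j\|,\qquad G(\delta)=\Big(\sigma\vee\frac{\delta^2}{\log^2\delta}\Big)^{-q}.$$
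Let $t$ be the largest element of $B$. Choose $i$ with $\delta_t/8<2^{-i}\le\delta_t/4$, and choose $z\in\mathcal Z_i$ within $2^{-i}$ of $x_t$. The bump multiplying $U_{i,z}'$ equals 1 at $x_t$ and vanishes at the other points $x_j$, $j\in B$. Thus $U_{i,z}'$ enters only the $t$-th factor.

Given all other coefficients, $f'(x_t)$ is uniform on a cube of side $\asymp\delta_t^2/\log^2\delta_t$. The conditional mean of (15) is therefore $\lesssim s^qG(\delta_t)$. Removing the elements of $B$ in decreasing order gives
$$\overline{\mathbb E}[L_\theta\mid Q,g,x]\le\sum_{B\subset Q}\ \prod_{t\in B}\frac{Cm}\Lambda G(\delta_t).$$

Let $0<\gamma\le1$, fix any $y\in\mathbb S$, and put
$$H=G(\rho)^\gamma,\qquad I=\int_{\mathbb S\cap\mathcal B(y,\rho)}G(\|x-y\|)^\gamma dx,\qquad\lambda=T\pi\,(Cm/\Lambda)^\gamma .$$
As $G$ is nonincreasing, $H/I\lesssim\rho^{-d}\asymp J$. If $t$ has $i$ predecessors in $B$, then the conditional mean of $G(\delta_t)^\gamma$ given their base points is at most $H+iI$.

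We now use $\mathbb E_0L_\theta^{1+\gamma}=\overline{\mathbb E}L_\theta^\gamma$, Jensen's inequality, subadditivity of $w\mapsto w^\gamma$, and $\mathbb P(B\subset Q)=\pi^{|B|}$. Provided that $\lambda I\le1/2$, these give
$$\mathbb E_0L_\theta^{1+\gamma}\le\sum_{n\ge0}\frac{\lambda^n}{n!}\prod_{i=0}^{n-1}(H+iI)=(1-\lambda I)^{-H/I}\le\exp(C\lambda IJ).$$

It remains to choose $\gamma$ so that $\lambda I=o(1)$.

- If $d>2q$, take $\gamma=1$. Then $I\lesssim\ell^{2q}\varepsilon^{d/2-q}$, so $\lambda I\lesssim\ell^{2q}S/\Lambda$.
- If $d\le2q$ and $\sigma\ge m^{-2/d}$, take $\gamma=1$. Splitting the integral at radius $\sqrt\sigma$ gives $I\lesssim\ell^{2q+1}\sigma^{d/2-q}$, so $\lambda I\lesssim\ell^{2q+1}S/\Lambda$.
- If $d\le2q$ and $\sigma<m^{-2/d}$, take $\gamma=(d-1/\ell)/(2q)$. Then
$$I\lesssim\int_0^1\delta^{1/\ell-1}\log^d(1/\delta)\,d\delta=d!\,\ell^{d+1}.$$
Here $S=m^{1+2q/d}$, so $\lambda\asymp m^{1/(d\ell)}(S/\Lambda)^\gamma\lesssim(S/\Lambda)^\gamma$.

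In all three cases $\gamma\in[1/(4q),1]$, and (13) gives $\lambda I=o(1)$ for large $A$.

Finally, let $\sigma=0$. Apply the preceding argument with a calm level $\sigma'\downarrow0$, keeping all other parameters fixed. The bounds in the first and third cases do not depend on $\sigma'$, and the laws of the data converge weakly. The $L^{1+\gamma}(\mathbb P_0)$ norm of a density is lower semicontinuous under weak convergence, since by duality it is a supremum of integrals of bounded continuous functions. Hence (12) also holds for $\sigma=0$. ∎
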